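\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rk}[thm]{Remark}

\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\poisson}{Poisson}
\DeclareMathOperator{\binomial}{Binomial}
\DeclareMathOperator{\rank}{rank}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SC}{\mu_{\mathrm{SC}}}

\begin{document}
\title[Spectral limits of the Watts--Strogatz graph]{A sharp semicircle criterion for the Watts--Strogatz random graph, and the limiting spectra in the dense and critical regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
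Let $A_n$ be the adjacency matrix of the Watts--Strogatz graph with $n$ vertices, even mean degree $2\le K\le n-2$ and rewiring probability $p\in(0,1]$. Meunier and O'Rourke proved that the eigenvalue distribution of $A_n/\sqrt{Kp(2-p)}$ tends to the semicircle law when $pK\to\infty$ and $K/n\to0$. We show that this conclusion holds if and only if $pK\to\infty$ and $pK/(n-K)\to0$. We also identify the limit, along subsequences and under the appropriate scaling, for all other parameters with $n-K\to\infty$. When $pK$ and $n-K$ are comparable, the limit is determined by a nonlinear Volterra equation. When $pK$ is much larger than $n-K$, it is a semicircle law with a different variance. When $pK$ converges and $K\to\infty$, it has infinite first absolute moment. In particular, we prove the existence of the critical limit conjectured by Meunier and O'Rourke. The main tool is that rewiring does not increase Hamming distance, which gives a coupling with a graph with independent edges for all values of the parameters.
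\end{abstract}

\maketitle

\section{Introduction and main results}

Many observed networks combine a large number of triangles with short distances between vertices. Watts and Strogatz \cite{WS} reproduced both features by taking a ring lattice of degree $K$ on $n$ vertices and moving one endpoint of each edge, with probability $p$, to a random location. The edges are treated one after another and multiple edges are forbidden, so each move depends on the earlier ones.

The spectra of this graph and its variants have mostly been examined in the physics literature \cite{FDBV,KvM,RG}. For fixed $K$ and $p$, Nakkirt \cite{Nak} found three limiting moments, and Alimohammadi, I\c{s}{\i}k and Saberi \cite{AIS} found the local limit of a variant that permits loops and multiple edges.

The closest work to ours is that of Meunier and O'Rourke \cite{MO}. Their Theorem~2 states that, if $pK\to\infty$ and $K/n\to0$, the eigenvalue distribution of the adjacency matrix divided by $\sqrt{Kp(2-p)}$ converges in probability to the semicircle law $\SC$, whose density is $\frac1{2\pi}\sqrt{(4-x^2)_+}$. They conjecture that a limit also exists when $pK$ tends to a positive constant. To our knowledge, theirs is the most general limit theorem available for the model.

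\subsection{Our contribution}
We find the exact range of parameters in which the conclusion of \cite[Theorem~2]{MO} holds. It includes dense graphs, and even graphs with $K/n\to1$. Outside this range we determine what replaces the conclusion, provided that $n-K\to\infty$.

Two effects appear. In dense graphs the order in which the vertices are treated affects the limit, and the edge probabilities are not invariant under rotation of the ring. When $pK$ is bounded, the ring lattice itself contributes to the limit, and for $K\to\infty$ it produces heavy tails.

\subsection{Definition of the Watts--Strogatz graph model}
We use the model of \cite[Definition~1]{MO}. Let $K$ be even with $2\le K\le n-2$, let $p\in(0,1]$, and put
\[
L=K/2,\qquad m=n-1-K\ge1 .
\]
Thus $m$ is the number of non-neighbors of a vertex in the ring lattice. The excluded case $K=n-1$ is the complete graph, in which nothing can be rewired.

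\begin{defi}\label{def:ws}
Start from the graph on $\{1,\dots,n\}$ with edges $\{i,i+j\}$ for $1\le j\le L$, where vertices are read modulo $n$. For $i=1,\dots,n$, and for each $i$ for $j=1,\dots,L$, perform \emph{step $(i,j)$}: independently with probability $p$, choose $k\ne i$ uniformly among the current non-neighbors of $i$ and replace the edge $\{i,i+j\}$ by $\{i,k\}$. If there is no such $k$, do nothing. The final graph is $WS_n(K,p)$.
\end{defi}

\subsection{Main results}
Let $(K_n)$ and $(p_n)$ be sequences of parameters as above, and let $A_n$ be the adjacency matrix of $WS_n(K_n,p_n)$. We write $\mu_M$ for the empirical eigenvalue distribution of a symmetric matrix $M$. Almost sure statements hold for every joint realization of the graphs, and all results remain valid when $n$ runs through a subsequence.

\begin{thm}\label{thm:main}
The measure $\mu_{A_n/\sqrt{K_np_n(2-p_n)}}$ converges weakly in probability to $\SC$ if and only if
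\begin{equation}\label{eq:criterion}
p_nK_n\to\infty\qquad\text{and}\qquad\frac{p_nK_n}{n-K_n}\to0 .
\end{equation}
In that case the convergence holds almost surely.
\end{thm}

The second condition says that
\[
\gamma_n=\frac{p_nL_n}{m_n}
\]
tends to zero. The following measures arise when it has a positive limit.

\begin{defi}\label{def:nu}
For $\gamma\in(0,\infty)$ and $p_*\in[0,1]$, put $\ell=\gamma/(2\gamma+p_*)$ and $s_t=\ell+(1-2\ell)t$. Let $u:(0,1]\to(0,\infty)$ be the solution of
\begin{equation}\label{eq:volterra}
\frac{\gamma}{u(x)}=\int_0^1\Big(\one_{s_t\ge x}+\one_{s_t<x}\,e^{-u(x-s_t)}+\gamma\one_{\ell t<x}\,e^{-(1-t)u(x-\ell t)}\Big)\,dt .
\end{equation}
Extend functions of $x\in(0,1]$ periodically. For $x\in(0,1]$ and $t\in[0,1]$, set
\[
\alpha(x,t)=e^{-u(x)-u(x+s_t)},\qquad
\beta(x,t)=e^{-(1-t)u(x)-\one_{x+\ell t\le1}u(x+\ell t)},
\]
and let $v_0=\alpha(1-\alpha)$ and $v_1=\gamma\beta(1-p_*\beta)$. Define
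\begin{multline*}
(\mathcal Vf)(x)=\int_0^1\big(v_0(x,t)f(x+s_t)+v_1(x,t)f(x+\ell t)\\
+v_1(x-\ell t,t)f(x-\ell t)\big)\,dt
\end{multline*}
and, with pointwise products,
\begin{equation}\label{eq:recursion}
M_0=1,\qquad M_{k+1}=\sum_{a+b=k}M_a\cdot\mathcal VM_b .
\end{equation}
Then $\nu_{\gamma,p_*}$ is the symmetric probability measure whose moment of order $2k$ is $\int_0^1M_k(x)\,dx$.
\end{defi}

Section~\ref{sec:dense} shows that $u$ and $\nu_{\gamma,p_*}$ exist and are unique. If $p_n=p_*$ is fixed and $K_n/n\to\kappa\in(0,1)$, the relevant values are $\gamma=p_*\kappa/(2-2\kappa)$ and $\ell=\kappa/2$.

\begin{thm}\label{thm:dense}
Assume that $m_n\to\infty$.
\begin{enumerate}
\item If $\gamma_n\to\gamma\in(0,\infty)$ and $p_n\to p_*\in[0,1]$, then $\mu_{A_n/\sqrt{m_n}}\to\nu_{\gamma,p_*}$ weakly almost surely. There is an absolute constant $\gamma_0>0$ such that, for $\gamma<\gamma_0$ and every $p_*$, this limit is not a semicircle law of any variance.
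\item If $\gamma_n\to\infty$, then $\mu_{A_n/\sqrt{m_n(1-p_n/2)}}\to\SC$ weakly in probability.
\end{enumerate}
\end{thm}

For bounded $p_nK_n$ we keep track of arithmetic relations between $L_n$ and $n$. We say that $(K_n)$ has \emph{relation group} $\Lambda\subset\Z^2$ if $n$ divides $a+bL_n$ for all large $n$ when $(a,b)\in\Lambda$, and for only finitely many $n$ when $(a,b)\notin\Lambda$. Every sequence has a subsequence with a relation group. If $K_n\to\infty$ and $K_n/n\to0$, the relation group is $\{0\}$.

\begin{thm}\label{thm:critical}
Assume that $p_nK_n\to C\in[0,\infty)$.
\begin{enumerate}
\item Suppose that $K_n\to\infty$, $m_n\to\infty$, and $(K_n)$ has relation group $\Lambda$. Then $\mu_{A_n}$ converges weakly almost surely to a probability measure $\omega_{C,\Lambda}$, given by \eqref{eq:omega}, that depends only on $C$ and $\Lambda$. It satisfies
\[
\liminf_{x\to\infty}\,x\,\omega_{C,\Lambda}(\mathbb R\setminus[-x,x])>0 .
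\]
For $\Lambda=\{0\}$ the limit exists and equals $4/\pi^2$ for every $C$. Moreover, $\omega_{0,\{0\}}$ is the law of $\sin\Theta_1/\sin\Theta_2-1$, where $\Theta_1,\Theta_2$ are independent and uniform on $[0,2\pi]$.
\item Suppose that $K_n=K$ is constant, and let $p_*=C/K$. Let $c_k$ be the number of closed walks of length $k$ from the root of the random graph $F(K,p_*)$ of \cite{AIS}, recalled in Section~\ref{sec:fixed}. Then $\mu_{A_n}$ converges weakly almost surely to the unique probability measure with moments $\E c_k$, and $\frac1n\tr A_n^k\to\E c_k$ in probability for every $k$. If $C>0$, the limit has unbounded support.
\end{enumerate}
\end{thm}

Every sequence of parameters with $n-K_n\to\infty$ has a subsequence whose limit is given by one of these three theorems. When $p_nK_n\to\infty$, the proofs go through a comparison with independent edges, which needs no assumption on the parameters.

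\begin{thm}\label{thm:coupling}
For all $n,K,p$ as in Definition~\ref{def:ws}, the graph $WS_n(K,p)$ can be coupled with a random graph with independent edges so that the expected number of pairs on which they differ is at most
\[
20\,n\sqrt{\min(pK,\;n-1-K)} .
\]
\end{thm}

The edge probabilities are given by an explicit recursion in Section~\ref{sec:coupling}. The corresponding bound in \cite[Proposition~7]{MO} is of order $n\sqrt{pK}+pK^2$, and its second term is what requires $K/n\to0$ there.

\subsection{Discussion and conjectures}
Theorem~\ref{thm:critical}(1) proves \cite[Conjecture~5]{MO}: the measure $\mu_C$ predicted there is the image of $\omega_{C,\{0\}}$ under $x\mapsto x/\sqrt{2C}$. Theorem~\ref{thm:critical}(2) proves the conjecture of \cite[Section~5.2]{MO} that relates moments to closed walks. It also shows that the limit $\mu_{K,p}$ of $\mu_{A_n/\sqrt{Kp(2-p)}}$ exists for fixed $K$ and $p$.

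The predictions of \cite{MO} that $\mu_C\to\SC$ as $C\to\infty$ and $\mu_{K,p}\to\SC$ as $Kp\to\infty$ follow as well. Given a sequence of such limit measures, approximate the $j$th one within L\'evy distance $1/j$ by the expected normalized spectral measure of a graph on $n_j$ vertices, with $n_j$ so large that $K/n_j\le1/j$. Then apply Theorem~\ref{thm:main} along $(n_j)$.

\begin{rk}
Proposition~4 of \cite{MO} asserts that $\mu_{A_n/\sqrt{p_nK_n}}\to\delta_0$ when $p_nK_n\to0$ and $K_n/n\to0$. This is incorrect: for $K_n=2$ and $p_n=n^{-2}$ the graph is a cycle with high probability, and the rescaled eigenvalues escape to infinity. The proof there uses a lemma that requires $p_nK_n\to\infty$. The case $C=0$ of Theorem~\ref{thm:critical} gives the correct behavior. The main theorem of \cite{MO} is not affected.
\end{rk}

We leave two questions open. We expect that $\nu_{\gamma,p_*}$ is never a semicircle law, but prove this only for small $\gamma$. Also, although Theorems~\ref{thm:main} and~\ref{thm:coupling} cover bounded $n-K_n$, we do not identify the limits in that case.

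\subsection{Related work}
The strategy of coupling with independent entries and then discarding the mean comes from \cite{MO}, but our coupling and comparison graph are different. Its key property is an instance of the observation of Crandall and Tartar \cite{CT} that maps preserving order and mass are nonexpansive in $L^1$. Risau-Gusman \cite{RG} obtained a semicircle law for a dense model in which the probability of an edge depends only on whether it belongs to the underlying lattice. Theorem~\ref{thm:dense}(1) shows that sequential rewiring behaves differently.

For independent entries with a variance profile, the description of limiting moments by trees is classical; see Shlyakhtenko \cite{Sh} and Zhu \cite{Zhu}. Deducing spectral limits from local limits is also standard \cite{BL}, and Theorem~\ref{thm:critical}(2) is a short consequence of \cite{AIS}. Theorem~\ref{thm:critical}(1) needs more, because the degrees diverge. We view the lattice as a rational function of two shifts and clear the denominator. General results on spectra of rational functions of random matrices appear in \cite{CMMPY}; here a direct inertia argument suffices.

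\subsection{Overview of the paper}
Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:coupling} constructs the coupling. Section~\ref{sec:dense} proves Theorem~\ref{thm:dense} and the sufficiency of \eqref{eq:criterion}. Section~\ref{sec:critical} proves Theorem~\ref{thm:critical}, and Section~\ref{sec:necessity} proves the necessity of \eqref{eq:criterion}. Standard tools are collected in Appendix~\ref{sec:tools}.

\section{Notation}\label{sec:notation}

We usually drop the index $n$ from $A,K,L,m,p$. We write $a\wedge b=\min(a,b)$, and $\|\cdot\|_F$ is the Frobenius norm. A \emph{test function} is a compactly supported $1$-Lipschitz function of total variation at most $1$.

A \emph{lattice pair} is a pair $\{i,i+j\}$ with $1\le i\le n$ and $1\le j\le L$. This representation is unique because $2L<n$. The pair \emph{wraps} if $i+j>n$. We let $N_i$ be the set of the $m$ vertices $k\ne i$ for which $\{i,k\}$ is not a lattice pair. The matrix $D$ is the adjacency matrix of the ring lattice, $J$ is the all-ones matrix, and $N=J-I-D$.

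Let $S$ be the cyclic shift and $\nabla=I-S$. The matrix $\nabla^T\nabla=\nabla\nabla^T$ has eigenvalues $4\sin^2(\pi k/n)$. Its spectral projection $P_\eps$ onto $[0,16\eps^2)$ therefore satisfies
\begin{equation}\label{eq:proj}
\rank P_\eps\le2\eps n+1,\qquad \nabla^T\nabla\succeq16\eps^2(I-P_\eps).
\end{equation}

For an array $q$ of numbers in $[0,1]$ indexed by pairs, $\Ber(q)$ is the law of the random set that contains each pair $e$ independently with probability $q_e$. For two laws on sets of pairs, $d_H$ is the minimum of $\E|X\triangle Y|$ over all couplings. It is a metric, and $d_H(\Ber(q),\Ber(q'))\le\sum_e|q_e-q'_e|$.

\section{Proof of Theorem~\ref{thm:coupling}}\label{sec:coupling}

Call a pair of distinct non-adjacent vertices a \emph{hole}. With probability $p$, step $(i,j)$ moves a uniformly chosen hole containing $i$ to the position $\{i,i+j\}$. We approximate the set of holes by a product measure, one vertex at a time.

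\subsection{Construction of the comparison graph}
For $x\ge0$, put
\[
r(x)=\frac{x}{x+p},\qquad G(x)=p\sum_{t=1}^Lr(x)^t=x\big(1-r(x)^L\big).
\]
Fix positive numbers $\eta_1,\dots,\eta_n$ and let $r_i=r(\eta_i)$. The number $\eta_i$ is a guess for the number of holes at $i$ when its turn comes.

Let $q^0$ be the indicator of the non-lattice pairs. To obtain $q^i$ from $q^{i-1}$, multiply the value of every pair containing $i$ by $r_i^L$, and then give $\{i,i+j\}$ the value $pr_i^{L+1-j}$ for $1\le j\le L$. These last pairs had value zero until then. The final array $q=q^n$ is
\begin{equation}\label{eq:q}
q_{ik}=(r_ir_k)^L\quad(k\in N_i),\qquad
q_{i,i+j}=\begin{cases}pr_i^{L+1-j}r_{i+j}^L&\text{if }i+j\le n,\\ pr_i^{L+1-j}&\text{if }i+j>n.\end{cases}
\end{equation}
The mass at $i$ just before its turn is
\begin{equation}\label{eq:h}
h_i=\sum_kq^{i-1}_{ik}=\sum_{k\in N_i,\,k>i}1+\sum_{k\in N_i,\,k<i}r_k^L+p\sum_{j=1}^{L\wedge(i-1)}r_{i-j}^{L+1-j}.
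\end{equation}

\begin{prop}\label{prop:coupling}
Let $\mathcal P$ be the law of the set of holes of $WS_n(K,p)$. For all positive $\eta_1,\dots,\eta_n$, we have $d_H(\mathcal P,\Ber(q))\le\sum_{i=1}^n\mathcal E_i$, where
\[
\mathcal E_i=6\sqrt{h_i\wedge pL}+\big(\sqrt{h_i}+|h_i-\eta_i|\big)\Big(1\wedge\frac{pL}{\eta_i}\Big).
\]
\end{prop}

\subsection{Proof of Proposition~\ref{prop:coupling}}
We realize step $(i,j)$ with a Bernoulli variable $\xi_{ij}$ of mean $p$ and a uniform ordering of the $n-1$ pairs containing $i$, all independent. If $\xi_{ij}=1$, the first hole in this ordering, if there is one, moves to $\{i,i+j\}$. A set of holes is \emph{admissible} at a given time if it contains no lattice pair whose step is still to come. The steps preserve admissibility and cardinality.

\begin{lemma}\label{lm:contraction}
If the same step, with the same randomness, sends admissible sets $X,Y$ to $X',Y'$, then $|X'\triangle Y'|\le|X\triangle Y|$.
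\end{lemma}
\begin{proof}
We first show that $Z\subset X$ implies $Z'\subset X'$. If $X$ does not change, neither does $Z$. Otherwise, a hole $f\in X$ moves to $e=\{i,i+j\}$. If $f\in Z$, the same move occurs in $Z$. If $f\notin Z$, then $Z'\subset Z\cup\{e\}\subset X'$.

Now take $Z=X\cap Y$. Then $Z'\subset X'\cap Y'$, and so $|X'\triangle Y'|\le|X|+|Y|-2|Z|=|X\triangle Y|$.
\end{proof}

Let $\mathcal T_i$ be the Markov kernel consisting of the $L$ steps of vertex $i$.

\begin{lemma}\label{lm:onevertex}
We have $d_H(\mathcal T_i\Ber(q^{i-1}),\Ber(q^i))\le\mathcal E_i$.
\end{lemma}
\begin{proof}
Let $X$ have law $\Ber(q^{i-1})$. Independently, keep each hole at $i$ with probability $r_i^L$ and create a hole at each $\{i,i+j\}$ with probability $pr_i^{L+1-j}$. This operation produces the law $\Ber(q^i)$. We compare it with $\mathcal T_i$ conditionally on $X$. Neither operation changes pairs that avoid $i$.

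Let $H$ be the number of holes at $i$. Assume first that $H\ge1$, and put $\theta=1-p/H$ and $b=H\wedge pL$. Label these holes. They all remain at $i$ during its $L$ steps. The steps select labels independently: each label is selected with probability $p/H$, and none is selected with probability $1-p$. A hole ends at the position of the last step that selects it, or stays in place if it is never selected.

Let $R_t$ be the number of labels not selected in the last $t$ steps. The indicators of non-selection have mean $\theta^t$. They have nonpositive covariances, because $(1-2p/H)^t\le\theta^{2t}$ for $H\ge2$. Hence, for $t\le L$,
\[
\E R_t=H\theta^t,\qquad\var R_t\le H\theta^t(1-\theta^t)\le b\,\theta^t .
\]
The pair $\{i,i+L-t\}$ ends as a hole exactly when $R_{t+1}=R_t-1$. We may generate the Markov chain $(R_t)$ from independent uniform variables $U_t$ on $[0,1]$, letting this event be $\{U_t\le pR_t/H\}$. Replacing these events by the independent events $\{U_t\le p\theta^t\}$ changes an expected number of pairs at most
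\[
\frac pH\sum_{t=0}^{L-1}\E|R_t-H\theta^t|\le\sqrt b\,\frac{1-\theta}{1-\sqrt\theta}\le2\sqrt b .
\]

Given the chain, the holes that stay in place form a uniform subset of size $R_L$. Generate this subset by attaching new independent uniform variables to the $H$ labels and taking the $R_L$ smallest. Replace it by the set of labels whose variable is at most $\theta^L$. The two sets are nested, and their sizes have the same mean and variances at most $b$. So this replacement also costs at most $2\sqrt b$.

We now have independent coordinates, with means $\theta^L$ on the old holes and $p\theta^{L-j}$ on $\{i,i+j\}$. Changing the latter to $p\theta^{L+1-j}$ costs at most $p$, by telescoping. To adjust $\theta$, we use the following identity for $x,y\ge0$:
\begin{equation}\label{eq:identity}
x\,|r(x)^L-r(y)^L|+p\sum_{t=1}^L|r(x)^t-r(y)^t|=|x-y|\,\big(1-r(y)^L\big).
\end{equation}
Indeed, all differences on the left have the sign of $x-y$, and the sum without absolute values is $xr(x)^L+G(x)-xr(y)^L-G(y)=(x-y)(1-r(y)^L)$.

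Since $\theta=r(H-p)$, changing $\theta$ to $r(H)$ costs at most $p$ by \eqref{eq:identity}. Changing $r(H)$ to $r_i$ then costs at most $|H-\eta_i|(1-r_i^L)$. As $p\le\sqrt b$, the total conditional cost is at most
\[
6\sqrt{H\wedge pL}+|H-\eta_i|(1-r_i^L).
\]
This bound also holds for $H=0$, where the cost is $G(\eta_i)$. Finally, average over $X$, using Jensen's inequality, $\E H=h_i$, $\var H\le h_i$ and $1-r_i^L\le1\wedge(pL/\eta_i)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
Let $\mathcal P_i$ be the law of the holes after the turn of vertex $i$, so that $\mathcal P_0=\Ber(q^0)$. Both $\mathcal P_{i-1}$ and $\Ber(q^{i-1})$ are carried by admissible sets. The two lemmas and the triangle inequality give
\[
d_H(\mathcal P_i,\Ber(q^i))\le d_H(\mathcal P_{i-1},\Ber(q^{i-1}))+\mathcal E_i .\qedhere
\]
\end{proof}

\subsection{Conclusion of the proof of Theorem~\ref{thm:coupling}}
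The number $h_i$ is positive and depends only on $\eta_1,\dots,\eta_{i-1}$. We may therefore choose $\eta_i=h_i$ recursively. The comparison graph has edge probabilities $1-q_{ik}$, and $\mathcal E_i\le7\sqrt{h_i\wedge pL}$. This proves the theorem when $pL\le m$.

Suppose that $m<pL$, so that $n\le3L$. The passage from $q^{i-1}$ to $q^i$ removes mass $G(h_i)$ and adds the same mass, so the total is always $nm/2$. Give non-lattice pairs weight $0$, and give $\{k,k+j\}$ the integer weight $k+j\le4L$. The mass removed at the turn of $i$ has weight $0$ or $i$. The mass added has average weight at least $i+L/2$, because $r_i^{L+1-j}$ increases with $j$. It follows that
\[
\frac L2\sum_iG(h_i)\le4L\cdot\frac{nm}2 .
\]
Since $r(h)^L\le(1+pL/h)^{-1}$, we have $h\wedge pL\le2G(h)$. Thus $\sum_i(h_i\wedge pL)\le8nm$. By the Cauchy--Schwarz inequality, $\sum_i\mathcal E_i\le7\sqrt8\,n\sqrt m\le20n\sqrt m$. \qed

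\section{Proof of Theorem~\ref{thm:dense} and of sufficiency in Theorem~\ref{thm:main}}\label{sec:dense}

\subsection{Preliminaries}
Lemma~\ref{lm:contraction} also gives concentration.

\begin{lemma}\label{lm:conc}
Suppose that $(1+pK)/\sigma_n^2$ is bounded and that $\E\mu_{A/\sigma_n}$ converges weakly to a probability measure $\nu$. Then $\mu_{A/\sigma_n}\to\nu$ weakly almost surely.
\end{lemma}
\begin{proof}
Let $f$ be a test function and $Z=\int f\,d\mu_{A/\sigma_n}$. Changing the randomness of one step changes its outcome in at most two pairs. By Lemma~\ref{lm:contraction}, the final graph also changes in at most two pairs. By \eqref{eq:perturb}, $Z$ then changes by at most $c=4/(n\sigma_n)$.

The Doob martingale of $Z$ along the $nL$ steps thus has increments bounded by $c$. Given the past, an increment is constant on $\{\xi_{ij}=0\}$, so its conditional variance is at most $pc^2$. Freedman's inequality \eqref{eq:freedman} yields
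\[
\mathbb P(|Z-\E Z|\ge\eps)\le2\exp\Big(-\frac{n\eps^2}{16pK/\sigma_n^2+8\eps/\sigma_n}\Big).
\]
Apply the Borel--Cantelli lemma to a countable dense family of test functions.
\end{proof}

The next lemma removes the mean, although the mean is not circulant. Call a matrix \emph{regular} if its entries lie in $[0,1]$ and each row, read around the cycle, has total variation at most $4$. The matrices $I,J,D,N$ are regular.

\begin{lemma}\label{lm:mean}
Let $E_n$ be a sum of a bounded number of terms $\Delta M\Delta'+(\Delta M\Delta')^T$, where $M$ is regular and $\Delta,\Delta'$ are diagonal with entries in $[-1,1]$. If $\sigma_n\to\infty$, then for every test function $f$,
\[
\int f\,d\mu_{Y+E_n/\sigma_n}-\int f\,d\mu_Y\to0,
\]
uniformly over symmetric matrices $Y$ and over such $E_n$.
\end{lemma}
\begin{proof}
A regular matrix satisfies $\|M\nabla\|_F^2\le4n$. By \eqref{eq:proj}, $\|M(I-P_\eps)\|_F^2\le n/(4\eps^2)$, while $MP_\eps$ has rank at most $2\eps n+1$. Hence $E_n$ is the sum of a symmetric matrix of rank $O(\eps n+1)$ and a symmetric matrix of Frobenius norm $O(\sqrt n/\eps)$. By \eqref{eq:perturb}, the difference in the statement is $O(\eps+1/n+1/(\eps\sigma_n))$. Take $\eps=\sigma_n^{-1/2}$.
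\end{proof}

Put $\Omega=(0,1)\setminus\{1/2\}$.

\begin{lemma}\label{lm:volterra}
Equation \eqref{eq:volterra} has a unique positive Borel solution. It is continuous on $\Omega$, and $g=\gamma/u$ satisfies $e^{-2\gamma}/2\le g\le1+\gamma$.
\end{lemma}
\begin{proof}
Write the equation as $g=\Psi g$. Let $\mathcal G$ be the set of Borel functions $g\le1+\gamma$ with $g\ge1/2$ on $(0,1/2]$ and $g\ge e^{-2\gamma}/2$ on $(1/2,1]$. For $t\ge1/2$ we have $s_t\ge1/2$, so either $s_t\ge x$ or $x-s_t\in(0,1/2]$, and the first alternative holds when $x\le1/2$. This shows that $\Psi\mathcal G\subset\mathcal G$ and that every positive solution lies in $\mathcal G$.

For $a\ge0$, the derivative of $g\mapsto e^{-a/g}$ lies in $[0,1/g]$. In the norm $\sup_xe^{-bx}|g(x)|$, the Lipschitz constant of $\Psi$ on $\mathcal G$ is therefore at most $2e^{2\gamma}(e^{-b\ell}+\gamma/(b\ell))$. This is less than $1$ for large $b$, which gives existence and uniqueness. By dominated convergence, $\Psi$ preserves continuity on $\Omega$. Hence the uniform limit of the iterates $\Psi^k1$ is continuous there.
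\end{proof}

\subsection{Core of the proof}
In each of three cases we choose numbers $\eta_i$ and a scale $\sigma\to\infty$ such that
\begin{equation}\label{eq:goal}
\sum_i\mathcal E_i=o(n\sigma^2).
\end{equation}
Let us first explain how this is used. Let $Q$ be the symmetric matrix with zero diagonal and entries \eqref{eq:q}, and let $X$ be the adjacency matrix of a sample from $\Ber(q)$. By Proposition~\ref{prop:coupling} and \eqref{eq:goal}, there is a coupling with $\E\|A-(J-I-X)\|_F^2=o(n\sigma^2)$. Moreover,
\[
Q=\Delta N\Delta+F_0\Delta+(F_0\Delta)^T+F_1+F_1^T,\qquad\Delta=\diag(r_1^L,\dots,r_n^L),
\]
where $F_0$ and $F_1$ have the entries $pr_i^{L+1-j}$ at the positions $(i,i+j)$ of non-wrapping and wrapping pairs, respectively. Their rows are monotone on an interval and zero elsewhere, so they are regular.

By \eqref{eq:perturb} and Lemma~\ref{lm:mean}, the spectral integrals of a test function for $A/\sigma$ and for $Y=(Q-X)/\sigma$ differ by $o(1)$ in $L^1$. The entries of $Y$ are independent up to symmetry, centered, and bounded by $1/\sigma$. Their variances are
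\[
V_{ik}=q_{ik}(1-q_{ik})/\sigma^2 .
\]
By Lemma~\ref{lm:trees}, it remains to verify \eqref{eq:goal} and to study $V$. In the first two cases, Lemma~\ref{lm:conc} then gives almost sure convergence.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Here $pL\to\infty$ and $\gamma_n\to0$. Take $\eta_i=m$ and $\sigma^2=Kp(2-p)$, and write $r=r(m)$. Since $m(1-r^L)\le pL$, equation \eqref{eq:h} gives $|h_i-m|\le pL$. Thus $\mathcal E_i=O(\sqrt{pL}+\gamma_npL)$, and \eqref{eq:goal} holds.

We have $r^L=1-\gamma_n+O(\gamma_n^2)$. So, uniformly, $q_{ik}=p(1+O(\gamma_n))$ on lattice pairs and $1-q_{ik}=2\gamma_n(1+O(\gamma_n))$ on the others. Every row of $\sigma^2V$ has sum
\[
Kp(1-p)+2\gamma_nm+O(\gamma_npK)=\sigma^2(1+o(1)).
\]
The last statement of Lemma~\ref{lm:trees} gives the limit $\SC$.
\end{proof}

\begin{proof}[Proof of convergence in Theorem~\ref{thm:dense}(1)]
Now $L/n\to\ell$ and $m/n\to1-2\ell$. Take $\sigma^2=m$ and $\eta_i=m\,g(i/n)$, where $g=\gamma/u$. Uniformly in $i$ and $0\le j\le L$,
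\begin{equation}\label{eq:exp}
r_i^{\,j}=\exp\big(-u(i/n)\,j/L\big)+o(1).
\end{equation}
Say that uniformly bounded vectors $f_n\in\mathbb R^n$ \emph{tend to} a function $f$ if $f_n(i_n)\to f(x)$ whenever $i_n/n\to x\in\Omega$. By dominated convergence, their averages then converge to $\int_0^1f$.

The set $N_i$ consists of the vertices $i-L-j$ for $1\le j\le m$, and such a vertex precedes $i$ exactly when $L+j<i$. If $j=\lceil tm\rceil$, then $(L+j)/n\to s_t$. If $j=\lceil tL\rceil$, then $j/n\to\ell t$. Also $p/m=\gamma_n/L$. Write the sums in \eqref{eq:h} as integrals over $t$, and use \eqref{eq:exp} and dominated convergence. We find that $(h_i/m)$ tends to the right side of \eqref{eq:volterra}, which is $g$. Hence $\sum_i|h_i-\eta_i|=o(nm)$, and \eqref{eq:goal} follows.

The row sums of $V$ are at most $1+2\gamma_n$. Let $i/n\to x\in\Omega$. By \eqref{eq:q} and \eqref{eq:exp}, for almost every $t$,
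\begin{gather*}
mV_{i,\,i+L+\lceil tm\rceil}\to v_0(x,t),\\
LV_{i,\,i+\lceil tL\rceil}\to v_1(x,t),\qquad LV_{i,\,i-\lceil tL\rceil}\to v_1(x-\ell t,t).
\end{gather*}
For almost every $t$, the points $x+s_t$ and $x\pm\ell t$ lie in $\Omega$ modulo $1$. This is true also when $p_*=0$, in which case $s_t=1/2$. Consequently $Vf_n$ tends to $\mathcal Vf$ whenever $f_n$ tends to $f$. By induction, the vectors $M_k^{(n)}$ of Lemma~\ref{lm:trees} tend to $M_k$. That lemma shows that $\nu_{\gamma,p_*}$ is well defined and is the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}(2)]
Here $m=o(pL)$, so $L/n\to1/2$. Take $\eta_i=m$ and $\sigma^2=m(1-p/2)$, and write $r=r(m)$. Fix $\delta\in(0,1/2)$. We will use
\[
p\sum_{t>t_0}r^t=mr^{t_0},\qquad r^{t_0}\le\frac1{1+pt_0/m}=o(1)\quad\text{for }t_0\ge\delta n/2 .
\]
In particular, $h_i\le2m$ for all $i$, and the row sums of $Q$ are at most $3m$.

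Let $n$ be large. If $i\le(1/2-\delta)n$, all of $N_i$ comes after $i$, and the last term in \eqref{eq:h} is $o(m)$. If $i\ge(1/2+\delta)n$, all of $N_i$ comes before $i$, and $h_i=mr^L+G(m)=m$. Since $\delta$ is arbitrary, $\sum_i|h_i-m|=o(nm)$, and \eqref{eq:goal} holds.

Non-lattice pairs and non-wrapping lattice pairs contribute at most $3mr^L=o(m)$ to each row of $Q$. For $i$ in either of the two ranges above, the wrapping pairs at $i$ have the values $pr^t$ for $1\le t\le t_0$. Here $t_0=L+1-i$ in the first range and $t_0=L+i-n$ in the second, so $t_0\ge\delta n/2$. The corresponding row of $\sigma^2V$ therefore has sum
\[
\sum_{t\ge1}pr^t(1-pr^t)+o(m)=m-\frac{pm^2}{2m+p}+o(m)=\sigma^2(1+o(1)).
\]
Since $\delta$ is arbitrary, the last statement of Lemma~\ref{lm:trees} applies.
\end{proof}

\subsection{The limit is not a semicircle law for small $\gamma$}
Let $d=\mathcal V1$. Since $V$ is symmetric, the second and fourth moments of $\nu_{\gamma,p_*}$ are $\int d$ and $2\int d^2$. For a centered semicircle law, the fourth moment is twice the square of the second. So it suffices to show that $d$ is not almost everywhere constant.

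Let $\gamma\le1$. All implied constants below are absolute. Define
\[
\psi(x)=\int_0^1(\one_{\ell t<x}-\one_{s_t<x})\,dt\quad(0<x\le1),\qquad\bar\psi(x)=\int_0^1\psi(x+s_t)\,dt .
\]
The function $\psi$ rises linearly from $0$ to $1$ on $(0,\ell]$, falls linearly to $0$ on $[\ell,1-\ell]$, and then vanishes. When $\ell=1/2$, the fall is a jump.

By Lemma~\ref{lm:volterra}, $u=O(\gamma)$. Then \eqref{eq:volterra} gives $g=1+O(\gamma)$, and a second substitution gives $g=1+\gamma\psi+O(\gamma^2)$. Thus $u=\gamma-\gamma^2\psi+O(\gamma^3)$ and
\[
v_0(x,t)=2\gamma-6\gamma^2-\gamma^2\big(\psi(x)+\psi(x+s_t)\big)+O(\gamma^3).
\]
When $x+\ell t\le1$, we have $\beta(x,t)=1-(2-t)\gamma+O(\gamma^2)$, so $v_1(x,t)$ is independent of $x$ up to $O(\gamma^3)$. Hence, for a number $c$ that does not depend on $x$,
\[
d(x)=c-\gamma^2\big(\psi(x)+\bar\psi(x)\big)+O\Big(\gamma^3+\frac{\operatorname{dist}(x,[\ell,1-\ell])}{\ell}\Big).
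\]
As $x\uparrow\ell$, the lower limit of $\psi+\bar\psi$ is at least $1$. As $x\downarrow1-\ell$, the function $\psi+\bar\psi$ tends to the average of $\psi$ over $(0,1-2\ell)$, read as $0$ if $\ell=1/2$. This average is at most $1/2$ when $\ell\ge1/3$. Otherwise it equals $(1+a-a^2)/2\le5/8$, where $a=\ell/(1-2\ell)$. The values of $d$ on two intervals therefore differ by at least $\gamma^2/4-O(\gamma^3)$, which is positive for small $\gamma$. This completes the proof of Theorem~\ref{thm:dense}. \qed

\section{Proof of Theorem~\ref{thm:critical}}\label{sec:critical}

By Lemma~\ref{lm:conc} with $\sigma_n=1$, almost sure weak convergence will follow from convergence of $\E\mu_A$.

\subsection{Reduction to independent moves}\label{sec:reduction}
To a triple of vertices $(i,i',k)$, attach the matrix
\[
e_i(e_k-e_{i'})^T+(e_k-e_{i'})e_i^T,
\]
where the $e_i$ are the standard basis vectors. It has rank at most $2$. The matrix $A-D$ is the sum of these matrices over the moves $(i,i+j,k)$ that were performed.

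At each step with $\xi_{ij}=1$, draw a vertex that is uniform on $N_i$ given the past, and couple it maximally with the actual new endpoint. If $X_i$ is the current set of non-neighbors of $i$, the coupling fails with probability at most $|X_i\triangle N_i|/m$. This includes the case $X_i=\emptyset$.

Let $Z_i$ be the number of changes made to pairs containing $i$ during the whole construction. Then $|X_i\triangle N_i|\le Z_i$ and $\sum_i\E Z_i\le4npL$. Since $\xi_{ij}$ is independent of the current $X_i$, the expected number of failures is at most
\[
\frac{pL}m\sum_i\E Z_i\le\frac{n(pK)^2}m=o(n).
\]
By \eqref{eq:perturb}, we may therefore assume that the new endpoints are independent and uniform on the sets $N_i$.

\subsection{Convergence when $K\to\infty$}
Now $p\to0$. A Bernoulli and a Poisson variable of mean $p$ can be coupled with expected absolute difference at most $p^2$, and $nLp^2=o(n)$. So we may replace $A$ by $D+W_n$, where $W_n$ is the sum of the matrices attached to a Poisson process of triples. In this process, each $(i,i+j,k)$ with $1\le j\le L$ and $k\in N_i$ has intensity $p/m$. Every vertex belongs to $\poisson(3pL)$ triples.

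\begin{defi}\label{def:limit}
A \emph{sheet} is a copy of $\Z^2/\Lambda$. Start with one sheet, and call its origin $o$. For each of its vertices $v$ and each of the three positions in a triple, create independently $\poisson(C/2)$ triples with $v$ in that position. The other two entries of each such triple are the origins of two new sheets. Repeat this at every vertex of every new sheet.

On the resulting vertex set, let $W$ be the sum of the matrices attached to the triples. Let $S$ and $T$ be the translations by $(1,0)$ and $(0,1)$ within the sheets. For $x\in\mathbb R$, put
\begin{equation}\label{eq:B}
B(x)=T+T^{-1}-ST-(ST)^{-1}+(I-S)^T\big(W-(1+x)I\big)(I-S).
\end{equation}
\end{defi}

Each row of $B(x)$ has finitely many nonzero entries. Its finite counterpart is
\[
B_n(x)=\nabla^T(D+W_n-xI)\nabla .
\]
Indeed, $D+I=\sum_{|j|\le L}S^j$, so telescoping shows that $B_n(x)$ is given by \eqref{eq:B} with the cyclic shift $S$, with $T=S^L$, and with $W=W_n$.

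\begin{lemma}\label{lm:B}
For each $x$, the measure $\E\mu_{B_n(x)}$ converges weakly to the unique probability measure $\rho_x$ with moments $\E(B(x)^k)_{oo}$.
\end{lemma}
\begin{proof}
The triples with a given vertex in a given position are parametrized by the $Lm$ values of $(j,k-i)$. Their total intensity is $pL\to C/2$. Prescribing in addition the difference modulo $n$ between two of the entries leaves at most $\max(L,m)$ triples. These have total intensity at most $\eps_n=\max(pL/m,\,p)\to0$.

In both the finite and the infinite structure, link two vertices if they are related by $S^{\pm1}$ or $T^{\pm1}$, or if they share a triple. Fix $R$ and $M$. Explore the ball of radius $R$ around a vertex of the finite structure, stopping if more than $M$ vertices are found. When a vertex is examined, reveal the triples that contain it and contain no previously examined vertex. Given the past, their numbers in the three positions are independent Poisson variables with means $pL-O(M\eps_n)$.

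Say that a collision occurs if a newly revealed entry differs from another revealed entry, or from a vertex already found, by $a+bL$ modulo $n$ for some $|a|,|b|\le2R+2$. By the first paragraph and a union bound, a collision has probability $O_{R,M}(\eps_n)$. For large $n$ and $|a|,|b|\le2R+2$, we have $n\mid a+bL$ exactly when $(a,b)\in\Lambda$. Thus, up to an error $o(1)$ in total variation, the stopped exploration has the law of the same exploration in Definition~\ref{def:limit}.

Balls in the infinite structure are almost surely finite, so we may let $M\to\infty$. It follows that a diagonal entry of $B_n(x)^k$ converges in law to $(B(x)^k)_{oo}$. All diagonal entries have the same law, by rotation invariance. Finally, an absolute row sum of $B_n(x)$ is at most $4+4|1+x|$ plus four times the sum of two $\poisson(3pL)$ variables. Lemma~\ref{lm:local} concludes the proof.
\end{proof}

We now recover the spectrum of $D+W_n$. Put
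\[
\Phi_n(x)=\E\mu_{D+W_n}((-\infty,x]),\qquad\Phi(x)=\rho_x((-\infty,0]).
\]
The range of $\nabla$ has codimension one. So the numbers of positive eigenvalues of $B_n(x)$ and of $D+W_n-xI$ differ by at most one, and
\[
\Phi_n(x)=\E\mu_{B_n(x)}((-\infty,0])+O(1/n).
\]
By Lemma~\ref{lm:B} and the portmanteau theorem, $\limsup_n\Phi_n(x)\le\Phi(x)$.

For $y<x$ we have $B_n(x)=B_n(y)-(x-y)\nabla^T\nabla$. By \eqref{eq:proj} and the min-max principle,
\[
\mu_{B_n(x)}((-\infty,0])\ge\mu_{B_n(y)}\big((-\infty,16\eps^2(x-y))\big)-2\eps-1/n .
\]
Take expectations, apply the portmanteau theorem to this open set, and let $\eps\to0$. We obtain $\liminf_n\Phi_n(x)\ge\Phi(y)$. Hence $\Phi$ is nondecreasing, and $\Phi_n\to\Phi$ at its continuity points.

The eigenvalues of $D+I$ are $K+1$ and
\begin{equation}\label{eq:dirichlet}
\frac{\sin((K+1)\pi k/n)}{\sin(\pi k/n)},\qquad1\le k<n .
\end{equation}
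So $(\mu_D)$ is tight. Also $\E\|W_n\|_F^2=O(n)$. For each $a>0$, the matrix $W_n$ is therefore the sum of a symmetric matrix of operator norm at most $a$ and one of expected rank $O(n/a^2)$. It follows that $(\E\mu_{D+W_n})$ is tight. It converges to the probability measure determined by
\begin{equation}\label{eq:omega}
\omega_{C,\Lambda}((-\infty,x])=\rho_x((-\infty,0])
\end{equation}
at the continuity points of the right side. The same argument with $W_n=0$ shows that $\mu_D\to\omega_{0,\Lambda}$.

\subsection{The tails}
Let $\tau_C(x)=\omega_{C,\Lambda}(\mathbb R\setminus[-x,x])$. The decomposition of $W_n$ above gives
\[
\tau_0(x+2a)-O(a^{-2})\le\tau_C(x)\le\tau_0(x-2a)+O(a^{-2}).
\]
Taking $a=x^{2/3}$ reduces both tail statements to the case $C=0$.

Fix $\eps\in(0,1/2)$. Since $K+1+m=n$, we have $\sin((K+1)\pi/n)\ge2(K\wedge m)/n$. Summing a geometric series, we see that the average of $\sin^2((K+1)\pi k/n)$ over $1\le k\le\eps n$ tends to $1/2$. So, for large $n$, the numerator in \eqref{eq:dirichlet} has modulus at least $1/2$ for at least $\eps n/4$ of these $k$. The corresponding eigenvalues of $D+I$ have modulus at least $1/(2\pi\eps)$. This proves that $\liminf_{x\to\infty}x\tau_0(x)>0$.

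Suppose that $\Lambda=\{0\}$. By Weyl's criterion, the points $(2\pi k/n,\,2\pi Lk/n)$ become equidistributed on the torus. At the point $(\theta,\phi)$, the expression \eqref{eq:dirichlet} equals $\sin(\phi+\theta/2)/\sin(\theta/2)$, which is continuous almost everywhere. This identifies $\omega_{0,\{0\}}$ as stated. Finally, as $x\to\infty$,
\[
\mathbb P\big(|\sin\Theta_1|>x|\sin\Theta_2|\big)=\frac2\pi\,\E\arcsin\frac{|\sin\Theta_1|}x\sim\frac4{\pi^2x}.
\]
This proves part (1).

\subsection{Fixed $K$}\label{sec:fixed}
The rooted graph $F(K,p_*)$, called the full fuzz, is built from $\Z$, rooted at $0$, with the edges $\{i,i+j\}$ for $1\le j\le L$. Independently with probability $p_*$, each such edge is replaced by an edge from $i$ to the root of a new full fuzz. Each vertex is also joined to the roots of $\poisson(p_*L)$ new reduced fuzzes. A reduced fuzz is built in the same way, after one uniformly chosen edge $\{0,j\}$ with $1\le j\le L$ has been deleted.

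By \cite[Theorem~3.1]{AIS}, $F(K,p_*)$ is the local limit in probability of the multigraph obtained by rewiring with probability $p_*$ to independent endpoints that are uniform on $\{1,\dots,n\}$. This is immediate when $p_*=0$. The multigraph can be coupled with the model of Section~\ref{sec:reduction} so that they differ in $o(n)$ moves in expectation. Its degrees have uniformly bounded exponential moments. Lemma~\ref{lm:local} and \eqref{eq:perturb} now give the convergence of $\E\mu_A$.

We have $c_{2k}\ge\deg(o)^k$, where $o$ is the root, and $\deg(o)$ dominates a $\poisson(C/2)$ variable. So the limit has unbounded support when $C>0$.

For the traces, return to $WS_n(K,p)$. As long as all degrees are at most $n/2$, and for $n\ge6$, a given vertex becomes the new endpoint with conditional probability at most $3/n$ per step. Up to and including the first step at which some degree exceeds $n/2$, each degree is therefore dominated by $K+\binomial(nL,3/n)$. In particular, such a step occurs with exponentially small probability. Thus each moment of the degrees is bounded uniformly in $n$. By \eqref{eq:rowsum}, $\sup_n\E\frac1n\tr A^{2k}<\infty$ for every $k$. Together with weak convergence, this gives convergence of all moments in probability. \qed

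\section{Proof of necessity in Theorem~\ref{thm:main}}\label{sec:necessity}

Put $\sigma^2=Kp(2-p)$. Suppose that $\mu_{A/\sigma}\to\SC$ in probability but \eqref{eq:criterion} fails. After passing to a subsequence, we are in one of the following four cases.

\smallskip\noindent\emph{Case 1: $pK\to\infty$ and $\gamma_n\ge c>0$.}
Let $ap$ be the fraction of lattice pairs that are not edges. The number of rewirings is at most $\sum\xi_{ij}$, so $\mathbb P(a\le1+\delta)\to1$ for every $\delta>0$. Since the number of edges is conserved, the fraction of non-lattice pairs that are edges is $apK/m$. For $\bar A=(1-ap)D+(apK/m)N$, we get
\[
\frac{\|A-\bar A\|_F^2}{n\sigma^2}=\frac{a(2-ap)-2\gamma_na^2}{2-p}\le\frac{a(2-ap)-2ca^2}{2-p}.
\]
The right side is less than $1$ for all $(a,p)\in[0,1]^2$. By compactness, for some $\delta>0$ it is at most $1-\delta$ on $[0,1+\delta]\times[0,1]$. On the other hand, Lemma~\ref{lm:mean} gives $\mu_{(A-\bar A)/\sigma}\to\SC$ in probability. This is impossible, because $\SC$ has second moment $1$ and the second moment is weakly lower semicontinuous.

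\smallskip\noindent\emph{Case 2: $pK\to0$.}
Then $\sigma\to0$, so $\mu_A\to\delta_0$ in probability. Since $\E\rank(A-D)\le npK=o(n)$, also $\mu_D\to\delta_0$. Each singular value of $D\nabla$ is at most $4$, and at most twice the corresponding singular value of $D$. Hence $\|D\nabla\|_F^2=o(n)$. But $\|D\nabla\|_F^2=4n$.

\smallskip\noindent\emph{Case 3: $pK\to C\in(0,\infty)$ and $m$ is constant.}
The measure $\mu_{A-J}$ has mean $-1$ and second moment $m+1$, and $\sigma\to\sqrt{2C}$. Since $J$ has rank one, any limit of $\mu_{A/\sigma}$ has mean $-1/\sqrt{2C}\ne0$.

\smallskip\noindent\emph{Case 4: $pK\to C\in(0,\infty)$ and $m\to\infty$.}
Along a further subsequence, one of the two parts of Theorem~\ref{thm:critical} applies, and $\sigma$ has a positive finite limit. The limit of $\mu_{A/\sigma}$ then has unbounded support.

\smallskip
Each case contradicts convergence to $\SC$. \qed

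\appendix
\section{Useful standard results}\label{sec:tools}

For real symmetric $n\times n$ matrices $M,M'$ and a test function $f$,
\begin{equation}\label{eq:perturb}
\Big|\int f\,d\mu_M-\int f\,d\mu_{M'}\Big|\le\frac1n\min\big(\rank(M-M'),\,\|M-M'\|_*\big).
\end{equation}
Here $\|\cdot\|_*\le\sqrt n\,\|\cdot\|_F$ is the sum of the singular values. The first bound follows from \cite[Theorem~A.43]{BS}, by which the two distribution functions differ by at most $\rank(M-M')/n$. The second follows from Lidskii's theorem \cite[Section~III.4]{Bh}.

Freedman's inequality \cite{Fr} concerns a martingale from $\E Z$ to $Z$ whose increments are bounded by $c$ and whose conditional variances sum to at most $v$. It states that
\begin{equation}\label{eq:freedman}
\mathbb P(|Z-\E Z|\ge\eps)\le2\exp\Big(-\frac{\eps^2}{2(v+c\eps)}\Big).
\end{equation}

The last two lemmas are versions of the moment method; compare \cite{Zhu} and \cite{BL}. We include proofs of the forms we need.

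\begin{lemma}\label{lm:trees}
Let $Y_n$ be real symmetric with zero diagonal. Suppose that its entries above the diagonal are independent, centered, and bounded by $\eps_n\to0$. Suppose that the variance matrix $V$ has row sums at most a constant $c$, and define vectors $M_k^{(n)}$ by \eqref{eq:recursion} with $V$ in place of $\mathcal V$.

If $\frac1n\sum_iM_k^{(n)}(i)\to a_k$ for every $k$, then $\mu_{Y_n}$ converges weakly in probability to the unique symmetric probability measure whose moment of order $2k$ is $a_k$. In particular, if $\frac1n\sum_i|\sum_jV_{ij}-1|\to0$, the limit is $\SC$.
\end{lemma}
\begin{proof}
Expand $\E\tr Y_n^k$ over closed walks, grouped by shape. Only walks that use each of their edges at least twice contribute. Fix a spanning tree of the shape. Summing the product of its variances over all labels, starting from the leaves, gives $O(n)$. An edge outside the tree, or a tree edge used more than twice, gives an extra factor $O(\eps_n)$.

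Only plane trees traversed exactly twice remain. Allowing their labels to coincide adds $O(n\eps_n^2)$, since a forced label replaces a row sum by a single variance. Decomposing at the first return to the root gives \eqref{eq:recursion}. So the odd moments of $\E\mu_{Y_n}$ tend to zero, and the moment of order $2k$ tends to $a_k\le(4c)^k$. These moments determine a compactly supported measure, to which $\E\mu_{Y_n}$ converges.

Resampling the part of one row above the diagonal is a perturbation of rank at most $2$. By \eqref{eq:perturb} and the Efron--Stein inequality, $\var\int f\,d\mu_{Y_n}=O(1/n)$ for every test function $f$. This gives convergence in probability.

For the last statement, note that $V$ has norm at most $c$ on both $\ell^1$ and $\ell^\infty$. By induction, $M_k^{(n)}$ converges in normalized $\ell^1$ norm to the constant vector given by the $k$th Catalan number.
\end{proof}

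Let $B$ be real symmetric with absolute row sums $d_i$. Diagonal dominance gives $-\diag(d_i)\preceq B\preceq\diag(d_i)$, and hence
\begin{equation}\label{eq:rowsum}
\tr B^{2k}\le2\sum_id_i^{2k}.
\end{equation}

\begin{lemma}\label{lm:local}
Let $B_n$ be random real symmetric matrices, and let $o$ be an independent uniform index. Suppose that $\sup_n\E\exp(\sum_j|(B_n)_{oj}|)<\infty$ and that, for each $k$, $(B_n^k)_{oo}$ converges in law to a variable $Z_k$. Then $\E\mu_{B_n}$ converges weakly to the unique probability measure with moments $\E Z_k$.
\end{lemma}
\begin{proof}
By \eqref{eq:rowsum}, there is a constant $c$ such that
\[
\E\big[((B_n^k)_{oo})^2\big]\le\E\tfrac1n\tr B_n^{2k}\le(ck)^{2k}\qquad(k\ge1).
\]
This gives uniform integrability, so the moments of $\E\mu_{B_n}$ converge to $\E Z_k$. The same bound gives Carleman's condition for the limiting moments.
\end{proof}

\end{document}
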